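# Random Measurements and the Attainable Cramér-Rao Type Bound, with and without the Randomness Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayashi's randomness condition characterizes the finite-dimensional models whose attainable Cramér-Rao type bound is reached by measuring a randomly chosen SLD. We extend this theorem to every separable Hilbert space, find all solutions of the condition, and determine the largest dimension of a random model at each state. We then drop the condition. In every model, convex combinations of simple measurements, with no ancilla, reach the bound within a factor 100, independently of the state, the dimension and the number of parameters. They lose nothing in all models at a given state if and only if the state is pure or the Hilbert space has dimension 2 or $\infty$.

## 1 Introduction

When several parameters of a quantum state are estimated from one copy, there is usually no smallest covariance matrix $V$. One fixes a weight $g\ge0$ and studies the infimum $C(g)$ of $\operatorname{tr}gV$ over locally unbiased measurements. This is the attainable Cramér-Rao type bound. We ask how close one can come to it by choosing a simple (projection valued) measurement at random.

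The bound is known for spin 1/2 systems and for pure states. See Refs. 1–4. In general it is the value of a conic program. See Ref. 5. Hayashi proved in finite dimension that measuring a randomly chosen symmetric logarithmic derivative (SLD) is optimal exactly when $X\rho X$ is the same for all unit SLDs $X$. See Theorem 7 of Ref. 1. He called these models random, left their structure open, and conjectured a limit on their dimension. Yamagata recently proved the optimality of such measurements for models in spin factors. This gives random models with up to $2\lfloor\log_2d\rfloor+1$ parameters in dimension $d$. See Ref. 6.

Convex combinations of arbitrary simple measurements form a larger class, studied in Ref. 7. They are nearly optimal for pure states and certain approximately low-rank states. See Ref. 8. For general states, the closest result is due to Kotowski and Oszmaniec. See Ref. 9. They simulate any measurement with success probability $1/8$ using an ancilla qubit. Without an ancilla they simulate a depolarized measurement, and the resulting guarantee on Fisher information degenerates as $d\lambda_{\min}(\rho)\to0$.

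In §2 and §3, we describe models and their covariance matrices.

In §4, we remove the dimension hypothesis from Hayashi's theorem and solve the randomness condition explicitly.

In §5, we find the largest dimension of a random model at every state. At a singular state of rank $r$ it is $2r$, which can be exponentially larger than spin factors allow.

In §6, we prove that convex combinations of simple measurements reach $C(g)$ within a factor 100 in every model.

In §7, we determine the states at which this factor can be replaced by 1.

Throughout, $uv^*$ stands for $|u\rangle\langle v|$. For Hilbert-Schmidt operators, $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}A^*B$, with norm $\|\cdot\|_2$.

## 2 SLDs and tangent spaces

Let $\mathcal H$ be separable, of dimension $2\le d\le\infty$. Let $\rho=\sum_i\lambda_ie_ie_i^*$ be a state of rank $r$, where $\{e_i\}$ is an orthonormal basis. Write $W=\rho^{1/2}$, and let $P$ be the support projection of $\rho$.

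An SLD $X$ enters the problem only through $\xi=XW$. This operator belongs to the real Hilbert space
$$\Xi=\{\xi:\ \|\xi\|_2<\infty,\ \xi=\xi P,\ W\xi\text{ is selfadjoint}\},$$
whose inner product is the SLD inner product. Put $\Xi_0=\{\xi\in\Xi:\langle W,\xi\rangle=0\}$. We use coordinates in which the SLD Fisher information is the identity.

**Definition 1.** An *$n$-dimensional model at $\rho$* is a real-linear isometry $x\mapsto\xi(x)$ from $\mathbf R^n$ into $\Xi_0$. Its tangent vectors are
$$D(x)=\sum_jx_jD_j=\tfrac12\bigl(\xi(x)W+W\xi(x)^*\bigr).$$

Every such isometry comes from a family of states: normalize $(W+\xi(\theta)/2)(W+\xi(\theta)/2)^*$. In this notation $X\rho X=\xi\xi^*$. For bounded selfadjoint $Y$ we have $\operatorname{tr}YD(x)=\langle YW,\xi(x)\rangle$. Thus, for bounded $A\ge0$, the Schwarz inequality gives
$$(\operatorname{tr}AD(x))^2\le\operatorname{tr}A\rho\cdot\operatorname{tr}A\xi(x)\xi(x)^*.\tag{1}$$

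**Lemma 1.** *For $\xi\in\Xi$ there are selfadjoint operators $Y_k$ of finite rank with $\|Y_kW-\xi\|_2\to0$.*

**Proof.** In the basis $\{e_i\}$, put $X_{ij}=\xi_{ij}/\sqrt{\lambda_j}$ if $\lambda_j>0$. Put $X_{ij}=\overline{X_{ji}}$ if $\lambda_j=0<\lambda_i$, and $X_{ij}=0$ otherwise. This array is Hermitian because $W\xi$ is selfadjoint. If $Y_k$ is its $k\times k$ corner, then $Y_kW$ is the $k\times k$ corner of $\xi$. ∎

## 3 Covariance matrix and Fisher information

A measurement is a positive operator valued measure. It is *finite* if it has finitely many outcomes. A measurement $M$ on $\mathbf R^n$ with finite covariance $V=\int yy^T\operatorname{tr}\rho M(dy)$ is *locally unbiased* if
$$\int y\operatorname{tr}\rho M(dy)=0,\qquad\int y_i\operatorname{tr}D_jM(dy)=\delta_{ij}.$$

**Definition 2.** A *random simple measurement* is a finite convex combination of finite projection valued measurements on $\mathcal H$ itself.

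This class is closed under recording the random choice and under random relabelling of outcomes.

Let $\mathcal V$ be the closure of the set of covariance matrices of locally unbiased measurements. Define $\mathcal V_S$ in the same way with random simple measurements. Put
$$\mathcal V_R=\{V>0:\operatorname{tr}V^{-1}\le1\}.$$
By §4 of Ref. 1, this is the set obtained by measuring randomly chosen SLDs. Let $C(g)$, $C_S(g)$ and $C_R(g)$ be the infima of $\operatorname{tr}gV$ over the three sets. For $g>0$, the Schwarz inequality gives $C_R(g)=(\operatorname{tr}\sqrt g)^2$, attained at $V^{-1}=\sqrt g/\operatorname{tr}\sqrt g$.

The Fisher information of a finite measurement is
$$F(M)_{ij}=\sum_m\frac{\operatorname{tr}D_iM_m\,\operatorname{tr}D_jM_m}{\operatorname{tr}\rho M_m}.$$
Terms with zero denominator are omitted; their numerators vanish by (1). Also $F(M)\le I$ by (1). Refining a measurement does not decrease $F$, and a recorded random choice averages $F$.

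Let $\mathcal F$ be the closure of the set of real matrices $F$ with $0\le F\le F(M)$ for some finite $M$. Define $\mathcal F_S$ likewise with random simple $M$, and put $\mathcal F_R=\{F\ge0:\operatorname{tr}F\le1\}$. These sets are compact and convex. With $F$ they contain every $F'$ satisfying $0\le F'\le F$, as one sees by writing $F'=F^{1/2}TF^{1/2}$ with $0\le T\le I$ and passing to limits.

The next lemma is the usual classical Cramér-Rao correspondence.

**Lemma 2.** *We have $\mathcal F_R\subset\mathcal F_S\subset\mathcal F$, and*
$$\mathcal V=\{V>0:V^{-1}\in\mathcal F\},\qquad\mathcal V_S=\{V>0:V^{-1}\in\mathcal F_S\}.$$

**Proof.** Let $0<F\le F(M)$. On outcome $m$, report $F(M)^{-1}(\operatorname{tr}D_jM_m/\operatorname{tr}\rho M_m)_j$. Add independent, centred, finitely valued noise with covariance $F^{-1}-F(M)^{-1}$. The result is locally unbiased with covariance $F^{-1}$, and it is random simple if $M$ is.

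Conversely, let $y$ be a vector valued function of the outcome of a finite measurement, with second moment matrix $V'>0$. Put $A_{ij}=\sum_my_i(m)\operatorname{tr}D_jM_m$. The Schwarz inequality gives
$$F(M)\ge A^TV'^{-1}A.\tag{2}$$
Now let $M$ be any locally unbiased measurement with covariance $V$. By (1), the functional $f\mapsto\int f\operatorname{tr}D(x)M(dy)$ has norm at most $|x|$ on $L^2(\operatorname{tr}\rho M)$. In particular $V\ge I$. Approximate the coordinate functions in this space by finitely valued ones. Then $A\to I$ and $V'\to V$ in (2), so $V^{-1}\in\mathcal F$. If $M$ is random simple, (2) gives $V^{-1}\in\mathcal F_S$ directly. Taking closures proves both equalities.

Finally, let $|x|=1$ and $Y_kW\to\xi(x)$ as in Lemma 1. Applying (2) to the eigenvalue of $Y_k$ gives $xx^T\in\mathcal F_S$ in the limit. Convexity gives $\mathcal F_R\subset\mathcal F_S$. ∎

Each of the three convex sets contains $I/n$, so it is the closure of its positive definite part. We may therefore compare Fisher information sets in place of covariance sets.

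## 4 Solution of the randomness condition

Let $\sigma$ be a state with support projection $P_\sigma$. Take the polar decomposition
$$W\sigma^{1/2}=KE,\qquad K=(W\sigma W)^{1/2}.$$
Then $P_K=EE^*\le P$ is the support projection of $K$, and $P'=P_\sigma-E^*E$ is a projection.

**Definition 3.** Two real-linear maps $\gamma,\beta$ from $\mathbf R^n$ to bounded operators form a *$\sigma$-admissible pair* if, for all $x$,
$$\gamma(x)^*=\gamma(x),\qquad\gamma(x)K=K\gamma(x),\qquad\gamma(x)^2=|x|^2P_K,$$
$$\beta(x)=\beta(x)(P-P_K),\qquad\beta(x)\beta(x)^*=|x|^2P'.$$

**Theorem 1.** *For a model on any separable Hilbert space, the following are equivalent.*

(i) *The operator $\xi(x)\xi(x)^*$ is the same for all unit vectors $x$.*

(ii) *$\mathcal V=\mathcal V_R$.*

(iii) *$C(g)=(\operatorname{tr}\sqrt g)^2$ for some $g>0$.*

(iv) *There are a state $\sigma$ and a $\sigma$-admissible pair such that*
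$$\xi(x)=\sigma^{1/2}\bigl(E^*\gamma(x)+\beta(x)\bigr).\tag{3}$$

*Moreover, for $n\ge2$, every state $\sigma$ and every $\sigma$-admissible pair define a model at $\rho$ by (3).*

As in Ref. 1, such a model is called *random*. For $d<\infty$, the equivalence of (i), (ii) and (iii) is Hayashi's theorem. The proof below does not use linear programming duality.

**Proof.** (i) ⇒ (ii). Let $\sigma$ be the common value, which has trace one. Apply (1) with $A=M_m$ and with $x$ the unit vector along $(\operatorname{tr}D_jM_m)_j$. This gives
$$\operatorname{tr}F(M)\le\sum_m\operatorname{tr}\sigma M_m=1.$$
Hence $\mathcal F=\mathcal F_R$.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). The matrix $F_0=\sqrt g/\operatorname{tr}\sqrt g$ minimizes $\operatorname{tr}gF^{-1}$ on $\mathcal F$. The derivative at $F_0$ towards $F\in\mathcal F$ is $-(\operatorname{tr}\sqrt g)^2(\operatorname{tr}F-1)$. Thus $\operatorname{tr}F\le1$ on $\mathcal F$. Completing the square, we obtain
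$$\sum_m\bigl(2\operatorname{tr}D(y_m)M_m-|y_m|^2\operatorname{tr}\rho M_m\bigr)\le\operatorname{tr}F(M)\le1\tag{4}$$
for every finite $M$ and all labels $y_m\in\mathbf R^n$.

Let $x_\pm$ be unit vectors, $\xi_\pm=\xi(x_\pm)$, and $Y_{\pm,k}W\to\xi_\pm$ as in Lemma 1. Let $T=c\,e_ie_j^*$, where $|c|=1$ and either $\lambda_i>0$ or $\lambda_j=0$. Then $Y_{\pm,k}TW$ converges in $\|\cdot\|_2$. Indeed, $Y_{\pm,k}e_i\to\xi_\pm e_i/\sqrt{\lambda_i}$ in the first case, and $TW=0$ in the second.

For real $\varepsilon$, put $A_\pm=I\pm\varepsilon T$. Then $A_+^*A_++A_-^*A_-\le2(1+\varepsilon^2)I$. For each eigenvalue $t$ of $Y_{\pm,k}$, with eigenprojection $R$, take the effect $A_\pm^*RA_\pm/(2+2\varepsilon^2)$ and label it $tx_\pm$. Label the remaining effect $0$. Then (4) reads
$$\sum_\pm\Bigl(\|A_\pm\xi_\pm\|_2^2-\|Y_{\pm,k}A_\pm W-A_\pm\xi_\pm\|_2^2\Bigr)\le2(1+\varepsilon^2).$$
As $k\to\infty$, the subtracted terms tend to constants times $\varepsilon^2$. Hence
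$$2\varepsilon\operatorname{Re}\operatorname{tr}T(\xi_+\xi_+^*-\xi_-\xi_-^*)\le O(\varepsilon^2).$$
Since $c$ and the sign of $\varepsilon$ are arbitrary, the $(j,i)$ entry of $\xi_+\xi_+^*-\xi_-\xi_-^*$ vanishes. Every pair of indices can be ordered so that $\lambda_i>0$ or $\lambda_j=0$. This proves (i).

(i) ⇒ (iv). Let $\sigma$ be the common value. Polar decomposition gives
$$\xi(x)=\sigma^{1/2}U(x),\qquad U(x)U(x)^*=|x|^2P_\sigma.$$
Since $\sigma^{1/2}$ is injective on its support, $U$ is real-linear and $U(x)=U(x)P$. Put $\gamma=EU$ and $\beta=P'U$. Then (3) holds, and $\beta(x)\beta(x)^*=|x|^2P'$.

Let $|x|=1$. The operator $Y=W\xi(x)=K\gamma(x)$ is selfadjoint, and $Y^2=YY^*=K^2$. Thus $Y=K\operatorname{sgn}Y$. As $K$ is injective on its support, $\gamma(x)=\operatorname{sgn}Y$. This gives the three conditions on $\gamma$. Finally, $\beta(x)\gamma(x)^*=P'E^*=0$. Multiplying on the right by $\gamma(x)$ gives $\beta(x)P_K=0$.

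(iv) ⇒ (i), and the last assertion. Define $\xi$ by (3). Admissibility gives $\beta(x)\gamma(x)=0$ and $E\beta(x)=0$. Therefore
$$\xi(x)\xi(x)^*=|x|^2\sigma,\qquad\xi(x)=\xi(x)P,\qquad W\xi(x)=K\gamma(x).$$
So $\xi$ is an isometry into $\Xi$ satisfying (i). If $n\ge2$, choose a unit vector $x'\perp x$. Then $\gamma(x')$ anticommutes with $\gamma(x)$, so conjugation by $\gamma(x')$ changes the sign of $K\gamma(x)$. Hence $\langle W,\xi(x)\rangle=\operatorname{tr}K\gamma(x)=0$. ∎

If $d<\infty$ and $\rho>0$, then $P'=0$. For $n\ge2$, the SLDs of the random models at $\rho$ are then exactly
$$X(x)=\rho^{-1/2}K\gamma(x)\rho^{-1/2},\qquad K\ge0,\quad\operatorname{tr}\rho^{-1}K^2=1,\tag{5}$$
with $\gamma$ as in Definition 3. The spectrum of $\rho$ is arbitrary here, whereas a state in a spin factor has at most two distinct eigenvalues.

## 5 Dimension of a random model

We use a standard fact about Clifford algebras: $n$ anticommuting selfadjoint involutions exist on $\mathbf C^k$ if and only if $2^{\lfloor n/2\rfloor}$ divides $k$.

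**Theorem 2.** *The largest dimension of a random model at $\rho$ is*
$$2\lfloor\log_2d\rfloor+1\quad\text{if }r=d<\infty,\qquad\qquad2r\quad\text{if }r<d.$$
*If $r=\infty$, every dimension occurs.*

**Proof.** Let $r<\infty$, and write a random model in the form (3). If $K\ne0$, an eigenspace of $K$ with positive eigenvalue carries $n$ anticommuting involutions. Its dimension is at most $r$, so
$$n\le2\lfloor\log_2r\rfloor+1\le2r.$$
If $K=0$, then $W\sigma^{1/2}=0$, which forces $r<d$. For a unit vector $e$ in the range of $P'=P_\sigma$, the map $x\mapsto\beta(x)^*e$ is a real isometry into the range of $P$. Hence $n\le2r$.

Conversely, let $2\le2^k\le r$. On the span of $2^k$ eigenvectors with positive eigenvalues, use (5) with $2k+1$ involutions and with $K$ a multiple of the identity. This gives a random model of dimension $2k+1$. Its submodels are also random.

If $r<d$, choose a unit vector $e\in\ker\rho$ and a real isometry $h$ from $\mathbf R^{2r}$ onto the range of $P$. Then $\xi(x)=e\,h(x)^*$ satisfies $W\xi(x)=0$ and $\xi(x)\xi(x)^*=|x|^2ee^*$. It is a random model of dimension $2r$. ∎

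This answers the question in the Conclusions of Ref. 1. Over all states on $\mathbf C^d$, the maximum is $3$ for $d=2$ and $2d-2$ for $d\ge3$. In particular, a four-dimensional random model already exists on $\mathbf C^3$.

## 6 Random simple measurements in an arbitrary model

Without the randomness condition, $C_R$ can be far from $C$. For $n$ commuting SLDs, $C(I)=n$ and $C_R(I)=n^2$. The loss becomes bounded when all simple measurements are admitted.

**Theorem 3.** *For every model, $100\,\mathcal V\subset\mathcal V_S\subset\mathcal V$. Consequently,*
$$C(g)\le C_S(g)\le100\,C(g)\qquad\text{for all }g\ge0.$$
*More precisely:*

(a) *If $d<\infty$, then for every finite measurement $M$ there is a random simple measurement $\Pi$, depending only on $\rho$ and $M$, with $F(M)\le100F(\Pi)$ in every model at $\rho$.*

(b) *If $d=\infty$, then $\mathcal V_S=\mathcal V$.*

The main step writes $M$ as a signed combination of three random simple measurements. Under $\rho$, none of them makes any outcome of $M$ more likely. Put
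$$a=\frac{63}{128},\qquad\kappa=\frac{441}{1024},\qquad b=1+a-\kappa=\frac{1087}{1024}.$$

**Proposition 1.** *Let $d<\infty$, and let $M$ be a finite measurement with effects of rank one. There are numbers $\omega_m\in[0,1]$ and random simple measurements $\Pi^0,\Pi^1,\Pi^2$, with the outcomes of $M$ and one more outcome $*$, such that for all $m\ne*$,*
$$M_m=9\,\Pi^0_m+\frac9\kappa\,\Pi^1_m-\frac b\kappa\,\Pi^2_m,\tag{6}$$
$$\operatorname{tr}\rho\Pi^0_m=\frac{\omega_m}9\operatorname{tr}\rho M_m,\quad\operatorname{tr}\rho\Pi^1_m\le\frac{1-a\omega_m}9\operatorname{tr}\rho M_m,\quad\operatorname{tr}\rho\Pi^2_m\le\frac{1-\kappa}b\operatorname{tr}\rho M_m.\tag{7}$$

The proof is given in Appendix B. It uses randomly chosen eigenvectors of $\rho$ in place of an ancilla. They are populated, so they produce false outcomes. To control these, each effect is sampled through its overlap with a block of eigenvectors, and it is dilated using only lower blocks.

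**Proof of Theorem 3.** (a) Refine $M$ so that its effects have rank one. Let $c_0,c_1,c_2$ be the coefficients in (6). Let $\Pi$ perform $\Pi^j$ with probability $\pi_j$ and record $j$, where
$$(\pi_0,\pi_1,\pi_2)=(0.23,\ 0.61,\ 0.16).$$
For a tangent vector $D$, (6) and the Schwarz inequality give
$$(\operatorname{tr}DM_m)^2\le\Bigl(\sum_j\frac{c_j^2}{\pi_j}\operatorname{tr}\rho\Pi^j_m\Bigr)\Bigl(\sum_j\pi_j\frac{(\operatorname{tr}D\Pi^j_m)^2}{\operatorname{tr}\rho\Pi^j_m}\Bigr).\tag{8}$$
By (7), the first factor is at most $B(\omega_m)\operatorname{tr}\rho M_m$, where
$$B(\omega)=\frac{9\omega}{0.23}+\frac{9(1-a\omega)}{0.61\,\kappa^2}+\frac{b(1-\kappa)}{0.16\,\kappa^2}.$$
We have $9/\kappa^2<48.53$, $9(1-a)/\kappa^2<24.65$ and $b(1-\kappa)/\kappa^2<3.26$. Thus
$$B(0)<79.56+20.38<100,\qquad B(1)<39.14+40.41+20.38<100.$$
As $B$ is affine, $B<100$ on $[0,1]$. Divide (8) by $\operatorname{tr}\rho M_m$ and sum over the outcomes of positive probability. This gives $F(M)\le100F(\Pi)$.

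(b) This is the standard weak approximation by Naimark dilations. Let $M$ have $q$ outcomes. The isometry $h\mapsto(M_m^{1/2}h)_m$, restricted to the span of $e_1,\dots,e_k$, extends to a unitary from $\mathcal H$ onto $\mathcal H^{\oplus q}$. Pulling back the coordinate projections gives a simple measurement $\Pi^{(k)}$ on $\mathcal H$.

The operators $\Pi^{(k)}_m$ and $M_m$ have the same $k\times k$ corner. So $\operatorname{tr}T\Pi^{(k)}_m\to\operatorname{tr}TM_m$ for every trace class $T$. Keeping only the outcomes with $\operatorname{tr}\rho M_m>0$, we obtain $F(M)\in\mathcal F_S$.

In both cases Lemma 2 gives the assertions about covariance matrices. ∎

**Remark.** The dependence of $\Pi$ on $\rho$ is essential. Let $M_m=\mu_mv_mv_m^*$, where the unit vectors $v_m$ are pairwise neither parallel nor orthogonal. Let $\Pi$ be a fixed recorded choice among finitely many orthonormal bases.

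Consider the state with eigenvalue $\varepsilon$ on $v_m$ and $(1-\varepsilon)/(d-1)$ on its complement, with $\varepsilon$ as the parameter. As $\varepsilon\to0$, we have $\varepsilon F(M)\to\mu_m$, while $\varepsilon F(\Pi)$ tends to the probability that the basis contains a multiple of $v_m$. These events are disjoint, and $\sum_m\mu_m=d$. So no factor smaller than $d$ works for a state-independent $\Pi$. This parallels the postselection bound of Ref. 10.

## 7 Exact attainment beyond spin 1/2

By Theorem 8 of Ref. 1, random measurements are optimal in every spin 1/2 model. We now find all states with the corresponding property for random simple measurements.

**Theorem 4.** *The equality $\mathcal V_S=\mathcal V$ holds for all models at $\rho$ if and only if $d=2$, or $r=1$, or $d=\infty$. In every other case, the full model, whose range is $\Xi_0$, has a weight $g>0$ with $C(g)<C_S(g)$.*

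**Proof.** The case $d=\infty$ is Theorem 3(b). Let $d<\infty$ and $M_m=v_mv_m^*$. Choose unit vectors $\alpha_m$ in the range of $P$ with $Wv_m=\|Wv_m\|\alpha_m$. Then $\eta_m=v_m\alpha_m^*$ belongs to $\Xi$. Define a positive operator on $\Xi$ by
$$\Phi_M\xi=\sum_m\langle\eta_m,\xi\rangle\eta_m.$$
Since $\operatorname{tr}D(x)M_m=\|Wv_m\|\langle\eta_m,\xi(x)\rangle$, we have
$$x^TF(M)x\le\langle\xi(x),\Phi_M\xi(x)\rangle,\tag{9}$$
with equality if no $Wv_m$ vanishes. Also
$$\Phi_MW=\sum_mv_mv_m^*W=W,\qquad\operatorname{tr}\Phi_M=\sum_m\|v_m\|^2=d.\tag{10}$$
So $\Phi_M$ has trace $d-1$ on $\Xi_0$. This is the Gill-Massar identity of Ref. 3. For $d=2$ it gives $\mathcal F=\mathcal F_R=\mathcal F_S$.

*The case $r=1$* (compare Ref. 4). Let $\rho=\psi\psi^*$. The elements of $\Xi_0$ are $z\psi^*$ with $z\perp\psi$. Choose the phases of the $v_m$ so that $\alpha_m=\psi$.

The complex quadratic form $\sum_m(v_m^*z)^2$ has modulus at most $\|z\|^2$. By Takagi's factorization it equals $\sum_j\tau_j(f_j^*z)^2$, where $\{f_j\}$ is an orthonormal basis of $\psi^\perp$ and $0\le\tau_j\le1$. Hence the right side of (9) is
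$$\sum_m(\operatorname{Re}v_m^*z)^2=\sum_j\Bigl[\frac{1+\tau_j}2(\operatorname{Re}f_j^*z)^2+\frac{1-\tau_j}2(\operatorname{Re}(if_j)^*z)^2\Bigr].$$
Let $f_j'$ be $f_j$ with probability $(1+\tau_j)/2$, and $if_j$ otherwise. Measure in an orthonormal basis of the real span of $\psi$ and the $f_j'$, chosen to have positive overlaps with $\psi$. By equality in (9) and Parseval's identity, its Fisher information is $\sum_j(\operatorname{Re}f_j'^*z)^2$. Averaging shows that $F(M)\in\mathcal F_S$.

*The case $r\ge2$, $3\le d<\infty$.* Take the full model and the measurement $M$ of Lemma 3 below. Let $\mathcal K$ be the convex hull of the operators $\Phi$ belonging to orthonormal bases, with all permitted choices of the vectors $\alpha_m$. It is compact. By refinement and (9), every element of $\mathcal F_S$ is dominated on $\Xi_0$ by an element of $\mathcal K$.

Suppose that $F(M)\in\mathcal F_S$. Equality holds in (9) for $M$, so $\Phi_M\le\Phi$ on $\Xi_0$ for some $\Phi\in\mathcal K$. By (10), $\Phi_M=\Phi$.

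Take a basis $\{u_k\}$, with vectors $\alpha_k'$, that occurs in $\Phi$ with positive weight. Each $u_k\alpha_k'^*$ lies in the range of $\Phi_M$, which is the real span of the operators $M_mW$. By Lemma 3, each $u_k$ lies on one of the lines $\mathbf Cv_m$ or on one exceptional line. No two $v_m$ are orthogonal, so the basis has at most two elements. This contradicts $d\ge3$.

Thus some $V$ lies in $\mathcal V\setminus\mathcal V_S$. The set $\mathcal V_S$ is closed, convex and stable under adding nonnegative matrices. Separation gives $g\ge0$ with $\operatorname{tr}gV<C_S(g)$. Adding a small multiple of $I$ to $g$ preserves this inequality. ∎

**Lemma 3.** *Let $r\ge2$ and $3\le d<\infty$. There is a measurement $M_m=v_mv_m^*$, $0\le m\le d$, with the following properties. No $Wv_m$ vanishes, and no two $v_m$ are orthogonal. Apart from the multiples of at most one operator, every rank-one element of the real span of the $M_mW$ is a multiple of some $M_mW$.*

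**Proof.** Let $s_0,\dots,s_d\in\mathbf R^d$ be the vertices of a regular simplex, normalized by $\sum_ms_ms_m^T=I$. Their mutual inner products are $-1/(d+1)$, and their only linear relation is $\sum_ms_m=0$.

Put $v_m=Us_m$ and $h_m=Wv_m$. We choose the unitary $U$ so that the $h_m$ are pairwise linearly independent over $\mathbf C$ and their real span has dimension at least three.

Each requirement can be met separately. For a given pair, map its span into the range of $P$. For the real span, take orthonormal eigenvectors $e,e',e''$ of $\rho$, the first two with positive eigenvalues. Map three standard basis vectors to $e$, $(e'+e'')/\sqrt2$ and $i(e'-e'')/\sqrt2$. Each requirement is the nonvanishing of a real analytic function on the connected unitary group, so a generic $U$ meets all of them.

Suppose that $T=\sum_mc_mv_mh_m^*$ has rank one, with real $c_m$, at least two of which are nonzero. The map
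$$\Lambda:\operatorname{ran}P\to\mathbf C^{d+1},\qquad\chi\mapsto(c_mh_m^*\chi)_m$$
has rank at least two. The operator $T$ is $\Lambda$ followed by $t\mapsto\sum_mt_mv_m$, whose kernel is $\mathbf C(1,\dots,1)$. Hence $\Lambda$ has rank two, and $\Lambda\chi=(1,\dots,1)$ for some $\chi$.

In particular, all $c_m$ are nonzero. Since the $h_m$ span $\operatorname{ran}P$, the map $\Lambda$ is injective and $r=2$. Moreover, $h_m^*\chi=1/c_m$ is real for every $m$. These are at least three independent real linear conditions on $\chi$, in a space of real dimension four. Thus $\chi$, and with it $(c_m)$, is unique up to a real factor. ∎

## 8 Conclusions

The randomness condition characterizes the optimality of randomly chosen SLDs in every dimension. Its solutions are given by (3), and their largest dimension by Theorem 2. With no condition on the model, random simple measurements lose at most a universal factor, and Theorem 4 identifies the states at which they never lose anything.

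We have not determined the best universal factor. By Theorems 3 and 4, it is greater than 1 and at most 100.

# Appendices

## A Selection of vectors

The following argument adapts the barrier method of Ref. 11, in the matrix valued form of Ref. 12. Its constant $9/16=(1+9^{-1/2})^{-2}$ has the form familiar from Ref. 13. What we need here is an exact conditional mean for each sampled vector.

**Lemma 4.** *Let $v_m$ be finitely many unit vectors in $\mathbf C^d$, and put $v_*=0$. Let $m_1,\dots,m_N$ be independent random indices, possibly equal to $*$. Put $T_k=\mathbf E\,v_{m_k}v_{m_k}^*$, and assume $\sum_kT_k\le I/9$. Then there are functions $s_k\ge0$ of these indices such that*
$$\sum_ks_kv_{m_k}v_{m_k}^*\le I\quad\text{always},\qquad\mathbf E[s_k\mid m_k=m]=\frac9{16}$$
*for every possible value $m\ne*$ of $m_k$.*

**Proof.** Start with $A_0=\frac34I$. Given $A_{k-1}>0$, write $v=v_{m_k}$ and put
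$$B_k=A_{k-1}+\tfrac94T_k,\qquad t_k=\bigl(\tfrac49+v^*B_k^{-1}v\bigr)^{-1},\qquad A_k=B_k-t_kvv^*.$$
Since $t_kv^*B_k^{-1}v<1$, we have $A_k>0$. The Sherman-Morrison formula gives
$$A_k^{-1}=B_k^{-1}+\tfrac94B_k^{-1}vv^*B_k^{-1}.$$
Averaging over $m_k$ gives $2B_k^{-1}-B_k^{-1}A_{k-1}B_k^{-1}$. This is at most $A_{k-1}^{-1}$, because the difference is
$$(A_{k-1}^{-1}-B_k^{-1})A_{k-1}(A_{k-1}^{-1}-B_k^{-1})\ge0.$$
Hence $\mathbf EB_k^{-1}\le\mathbf EA_{k-1}^{-1}\le\frac43I$. As $B_k$ is independent of $m_k$, Jensen's inequality gives
$$\mathbf E[t_k\mid m_k]\ge\bigl(\tfrac49+\tfrac43\bigr)^{-1}=\tfrac9{16}.$$
On the other hand,
$$\sum_kt_kv_{m_k}v_{m_k}^*=A_0+\tfrac94\sum_kT_k-A_N\le I.$$
So $s_k=\frac9{16}\,t_k/\mathbf E[t_k\mid m_k]$, which is at most $t_k$, has both properties. ∎

## B Proof of Proposition 1

Write $M_m=\mu_mv_mv_m^*$ with $\|v_m\|=1$. Order the eigenvalues so that $\lambda_1\le\dots\le\lambda_d$. Divide $\{1,\dots,d\}$ into consecutive blocks $I_0,\dots,I_N$ of nine indices each, except that $I_N$ may be shorter. Let $R_k$ project onto the eigenvectors in block $k$. Put
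$$p_{k,m}=\tfrac19\mu_m\|R_kv_m\|^2,\qquad\omega_m=\|R_0v_m\|^2,\qquad\ell_k=\min_{i\in I_k}\lambda_i.$$
Then $\sum_mp_{k,m}=\operatorname{tr}R_k/9\le1$, and
$$\sum_{k\ge1}p_{k,m}=\tfrac19(1-\omega_m)\mu_m,\qquad\sum_{k\ge1}p_{k,m}\ell_k\le\tfrac19\operatorname{tr}\rho M_m.\tag{11}$$
All random variables below take finitely many values.

### B.1 The lowest block

Choose $m$ with probability $p_{0,m}$ and measure $\{v_mv_m^*,\,I-v_mv_m^*\}$. Report $m$ on the first outcome, and report $*$ in all other cases. This defines $\Pi^0$, with
$$\Pi^0_m=\tfrac19\omega_mM_m.\tag{12}$$

### B.2 Reserving eigenvectors

For each $k=1,\dots,N$, choose $j_k$ uniformly from $I_{k-1}$ and delete this index. In addition, with probability $1/64$ delete all of $I_{k-1}$. Delete each index of $I_N$ with probability $1/8$. All these choices are independent.

An index outside $I_N$ is deleted with probability $\frac1{64}+\frac{63}{64}\cdot\frac19=\frac18$. Any two distinct indices are both deleted with probability $\frac1{64}$. So the deletions are pairwise independent.

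Let $Q$ project onto the surviving eigenvectors, and let $\Delta(T)$ be the diagonal part of $T$ in the basis $\{e_i\}$. Then
$$\mathbf EQ=\tfrac78I,\qquad\tfrac9{16}\,\mathbf E[QTQ]=\kappa T+(a-\kappa)\Delta(T),\tag{13}$$
because $a=\frac9{16}\cdot\frac78$ and $\kappa=\frac9{16}\cdot\frac{49}{64}$.

### B.3 Triangular dilation

Independently of B.2, choose independent indices $m_1,\dots,m_N$ with $\Pr(m_k=m)=p_{k,m}$, giving the remaining probability to $*$. By (11), Lemma 4 applies. Put
$$w_k=\sqrt{s_k}\,Qv_{m_k}.$$
Since $\sum_kw_kw_k^*\le I$, the Gram matrix $G=(w_k^*w_l)$ satisfies $0\le G\le I$. Take a Cholesky factorization $I-G=Z^*Z$, with $Z$ upper triangular. With independent uniform signs $\epsilon_l$, put
$$u_k=w_k+\sum_{l\le k}\epsilon_lZ_{lk}\,e_{j_l}.$$
The vectors $e_{j_l}$ are orthonormal and are annihilated by $Q$. Hence the Gram matrix of the $u_k$ is $G+Z^*Z=I$.

Measure the orthogonal projections $u_ku_k^*$. Report $m_k$ on outcome $k$, and report $*$ on the complement. Averaging over all choices defines the random simple measurement $\Pi^1$.

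The average over the signs removes the cross terms. By Lemma 4, (11) and (13),
$$9\,\Pi^1_m=(1-\omega_m)\bigl[\kappa M_m+(a-\kappa)\Delta(M_m)\bigr]+9H_m,\tag{14}$$
where
$$H_m=\mathbf E\sum_{k:\,m_k=m}\ \sum_{l\le k}|Z_{lk}|^2\,e_{j_l}e_{j_l}^*.$$
Each $H_m$ is nonnegative and diagonal. The rows of $Z$ have norm at most one, and $j_l$ is uniform on nine indices. Therefore
$$\sum_mH_m\le\mathbf E\sum_le_{j_l}e_{j_l}^*\le\tfrac19I.\tag{15}$$

For $l\le k$, the index $j_l$ lies in a block below $I_k$, so $\lambda_{j_l}\le\ell_k$. The squared norm of column $k$ of $Z$ is $1-s_k\|Qv_{m_k}\|^2$. Its conditional mean given $m_k=m$ is $1-a$. Thus (11) gives
$$\operatorname{tr}\rho H_m\le(1-a)\sum_{k\ge1}p_{k,m}\ell_k\le\frac{1-a}9\operatorname{tr}\rho M_m.\tag{16}$$
Since $\operatorname{tr}\rho\Delta(M_m)=\operatorname{tr}\rho M_m$, equations (14) and (16) yield
$$9\operatorname{tr}\rho\Pi^1_m\le(1-a\omega_m)\operatorname{tr}\rho M_m.\tag{17}$$

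### B.4 Removing the diagonal bias

Put
$$\Pi^2_m=b^{-1}\bigl[(1-\omega_m)(a-\kappa)\Delta(M_m)+9H_m\bigr].$$
These operators are nonnegative and diagonal. By (15) and $b=1+a-\kappa$, their sum is at most $I$. Give the remainder to the outcome $*$. Then $\Pi^2$ is a random relabelling of the measurement in the basis $\{e_i\}$, so it is random simple. By (16),
$$b\operatorname{tr}\rho\Pi^2_m\le(1-\kappa)\operatorname{tr}\rho M_m.\tag{18}$$
Equation (14) now reads
$$9\,\Pi^1_m-b\,\Pi^2_m=\kappa(1-\omega_m)M_m.$$
Together with (12), this proves (6). Equations (12), (17) and (18) prove (7). ∎

# References

1. M. Hayashi, "A linear programming approach to attainable Cramér-Rao type bounds and randomness condition," arXiv preprint.
2. H. Nagaoka, Trans. Jap. Soc. Ind. Appl. Math. **1**, 305 (1991) (in Japanese).
3. R. D. Gill and S. Massar, Phys. Rev. A **61**, 042312 (2000).
4. K. Matsumoto, J. Phys. A **35**, 3111 (2002).
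5. M. Hayashi and Y. Ouyang, Quantum **7**, 1094 (2023).
6. K. Yamagata, "An attainable Gill-Massar-type bound for spin-factor models," arXiv:2609.23020 (2026).
7. M. Oszmaniec, L. Guerini, P. Wittek and A. Acín, Phys. Rev. Lett. **119**, 190501 (2017).
8. S. Zhou and S. Chen, "Randomized measurements for multiparameter quantum metrology," arXiv:2502.03536 (2025).
9. M. Kotowski and M. Oszmaniec, "Pretty-good simulation of all quantum measurements by projective measurements," arXiv:2501.09339 (2025).
10. M. Oszmaniec, F. B. Maciejewski and Z. Puchała, Phys. Rev. A **100**, 012351 (2019).
11. J. Batson, D. A. Spielman and N. Srivastava, SIAM J. Comput. **41**, 1704 (2012).
12. M. B. Cohen, C. Musco and J. Pachocki, "Online row sampling," arXiv:1604.05448 (2016).
13. A. W. Marcus, D. A. Spielman and N. Srivastava, Ann. of Math. **182**, 327 (2015).
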